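\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Limits of fitting neural activity with kinetic Ising networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how closely a kinetic Ising network without hidden units can reproduce a stationary binary recording of $N$ neurons, whatever method is used to infer it. When the couplings have spectral norm at most $K$, and first $N$ and then $K$ is large, the worst-case mean squared error of magnetizations, equal-time correlations and delayed correlations is of order $(\log K/K)^2$. If the recording carries independent flip noise of small probability $\lambda$, the error can be made to vanish as $N\to\infty$, and the worst-case norm required is of order $\lambda^{-1}\log(1/\lambda)$. These fits are feedforward, and they can match unrelated recordings at any finite set of fictitious inverse temperatures $\beta\ge1/2$. With unrestricted couplings and a fixed window of at least two steps, all correlations up to order $k$ of every recording can be matched asymptotically if and only if $k=o(N)$. The worst-case total variation error on words of $k$ sites passes from $0$ to $1$ at $k=\log_2N+O(1)$.
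\end{abstract}

\section{Introduction}

Recordings of large neural populations are commonly summarized by firing rates and pairwise correlations, and a network model is judged by how well it reproduces them. For an equilibrium Ising model this test can be passed to any accuracy, because every mean and every covariance has a parameter of its own. The kinetic Ising model is different. Its fields and couplings are fitted to the magnetizations $m$ and delayed correlations $D$, which leaves no parameters for the equal-time correlations $C$. Its stationary statistics must also be generated by the network itself.

Mean-field methods make the fit practical \cite{roudi,mezard,aguilera}. Poc-L\'opez and Aguilera \cite{poc} introduced a conditional Gaussian method and applied it to 166 cultured cortical neurons, using one model neuron per recorded neuron and a tunable update probability. They obtained mean squared errors below $10^{-5}$ for $m$, $C$ and $D$. They then multiplied the parameters by a fictitious inverse temperature and found a peak of correlations near the fitted model, which they presented as preliminary evidence of criticality. This raises two questions: how far can such a fit be improved, and what does a good fit imply about other temperatures?

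Existing theory does not answer them. Universal approximation theorems for stochastic binary networks \cite{younes,sutskever,merkh} concern complete distributions and use a number of hidden units exponential in the number of visible ones. Equilibrium pairwise fits are known to be automatically good for small populations \cite{nirenberg}, and common input is known to be absorbed into inferred couplings \cite{tyrcha}. Signatures of criticality can arise from inference itself or from subsampling \cite{mastromatteo,nonnenmacher}. We know of no earlier worst-case approximation rate for the stationary statistics of a fully visible kinetic network.

In this work we prove matching upper and lower bounds, for large $N$ and in the worst case over stationary recordings. At large spectral norm $K$, the best mean squared error is of order $(\log K/K)^2$. For recordings with independent flip noise of small probability $\lambda$, vanishing error requires a norm of order $\lambda^{-1}\log(1/\lambda)$, and this suffices. The networks attaining these bounds have no feedback loops, and their statistics on a finite grid of inverse temperatures $\beta\ge1/2$ can be chosen independently of the data. Finally we remove the bound on the couplings and locate the order of correlations and the length of words at which fitting becomes impossible.

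\section{Kinetic Ising model}

A network has $N$ neurons $s_{i,t}\in\{\pm1\}$, fields $H$, couplings $J$ and an update probability $\gamma\in(0,1]$, as in \cite{poc}. Given $s_{t-1}$, the neurons at time $t$ are independent with means
\begin{equation}\label{eq:model}
\mu_{i,t}=(1-\gamma)s_{i,t-1}+\gamma\tanh h_{i,t},\qquad h_{i,t}=H_i+\sum_jJ_{ij}s_{j,t-1}.
\end{equation}
The chain has a unique stationary law, and we identify a network with its stationary process. The network \emph{at inverse temperature $\beta$} has parameters $(\beta H,\beta J)$. Our constructions use $\gamma=1$, while our lower bounds allow every $\gamma$. The fields are never restricted. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms.

A \emph{recording} is any stationary process $X$ with values in $\{\pm1\}^N$. Its statistics are
\[
m_i=\E X_{i,t},\qquad C_{ik}=\Cov(X_{i,t},X_{k,t}),\qquad D_{il}=\Cov(X_{i,t},X_{l,t-1}).
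\]
We compare two recordings through the sum of the three mean squared errors of \cite{poc}:
\begin{equation}
\Err(X,X')^2=\frac{|m-m'|^2}{N}+\frac{\|C-C'\|_F^2}{N^2}+\frac{\|D-D'\|_F^2}{N^2}.
\end{equation}
Let $\Err_0$ be defined in the same way with uncentred second moments. Both satisfy the triangle inequality. Since $\|mm^\top-m'm'^\top\|_F\le2\sqrt N|m-m'|$, we have $\Err\le4\Err_0$.

For $0<\lambda<1/2$, a recording is \emph{$\lambda$-noisy} if it is obtained from another recording by flipping each entry independently with probability $\lambda$. This includes every population that fires independently given a stationary process of firing probabilities in $[\lambda,1-\lambda]$. Flipping multiplies $m$ by $1-2\lambda$, and it multiplies $D$ and the off-diagonal part of $C$ by $(1-2\lambda)^2$. It therefore moves a recording by at most $6\lambda$ in $\Err$.

\section{Periodic approximation method}

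A sequence of patterns $p=(p^a)_{a\in\mathbb Z_L}$, read from a uniformly random phase, is a recording of period $L$. A \emph{test} is a function $f$ of $\tau$ consecutive states with values in $[-1,1]$, and $\langle f\rangle_X$ is its expectation under $X$. The first lemma is a block version of Maurey's sampling argument \cite{pisier}.

\begin{lemma}\label{lem:periodic}
Let $X$ be a recording.
\begin{enumerate}
\item[(a)] For each $\eta>0$ there is a recording $p$, whose period depends only on $\eta$, with $\Err_0(X,p)\le\eta$.
\item[(b)] For each $L$ and each finite family $\mathcal F$ of tests there is a recording $p$ of period $L$ with
\[
\max_{f\in\mathcal F}|\langle f\rangle_p-\langle f\rangle_X|\le(4\tau+3)\bigl(\log(4|\mathcal F|)/L\bigr)^{1/3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Cut $\mathbb Z_L$ into $M\le L$ arcs of length at most $2L/M$, and fill each arc from an independent copy of $X$. At most $M\tau$ windows leave the arc in which they start. Evaluating these windows on the continuation of their own copy changes $\langle f\rangle_p$ by at most $2M\tau/L$. The result is a sum of $M$ independent terms, each bounded by $2/M$, with total mean $\langle f\rangle_X$. Its deviation $\Delta_f$ from the mean satisfies
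\[
\E\Delta_f^2\le4/M,\qquad P(|\Delta_f|>u)\le2e^{-Mu^2/8}.
\]
For (a), take $\tau=2$ and $L=M^2$, so that $\E\,\Err_0^2=O(1/M)$. For (b), put $\Lambda=\log(4|\mathcal F|)$. The claim is trivial if $\Lambda>L$. Otherwise take $M=\lceil L^{2/3}\Lambda^{1/3}\rceil$ and $u=\sqrt{8\Lambda/M}$, and use a union bound. \qed
\end{proof}

Linearly independent patterns can be stored as a cycle by the pseudo-inverse rule \cite{personnaz}. To control the stationary law we must also exclude every other attractor, which we do by weighting the patterns as in a decision list.

\begin{lemma}\label{lem:cycle}
For every recording $p$ of period $N$, every $\tau$ and every $\delta>0$, there is a network that reproduces each test depending on $k$ sites $(i,t)$ to within $2k/N+\delta$.
\end{lemma}

\begin{proof}
Choose the diagonal entries $p^1_1,\dots,p^N_N\in\{\pm1\}$ anew, in order, so that all leading principal minors of $(p^a_i)$ are nonzero. This is possible because the two choices for a minor differ by twice the preceding minor. Each neuron is changed at no more than one phase, so a test on $k$ sites changes by at most $2k/N$.

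The patterns now form a basis. Let $(w^a)$ be the dual basis, and define the fields
\[
h(s)=Bp^1+\sum_{a=1}^{N-1}B^{a+1}(w^a\cdot s)\,p^{a+1}.
\]
As $B\to\infty$ the transition kernel tends to a deterministic map. It sends $s$ to $\operatorname{sign}(w^a\cdot s)\,p^{a+1}$, where $a<N$ is the largest index with $w^a\cdot s\ne0$, and to $p^1$ if there is no such index. Thus every state goes to some $\pm p^a$, then $\pm p^a\mapsto\pm p^{a+1}$ for $a<N$, and $\pm p^N\mapsto p^1$. The only invariant law of this map is uniform on the cycle. The stationary law of any window therefore converges to that of the cycle. \qed
\end{proof}

\section{Masked feedforward method}

The couplings of Lemma~\ref{lem:cycle} are enormous. With bounded norm, we will instead grow a signal through successively larger groups of neurons. The difficulty is that these groups hold future values of the signal, while they too must fit the present data. We solve it by carrying the future values in a direction that averages to zero. This combines restoration by majority \cite{neumann} and divergent chains \cite{ganguli} with ideas akin to output-null activity \cite{kaufman} and cryptographic masking \cite{chari}.

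A \emph{group} $G$ is a set of neurons sharing one field $h_G$, which is an affine function of the mean activities $x_{G'}$ of groups at the previous step. A weight $w$ from $G'$ to $G$ gives a block of $J$ with entries $w/|G'|$ and norm $|w|\sqrt{|G|/|G'|}$. We will use $O(\log^2N)$ groups, each of size $\Omega(N/\log^6N)$. By Hoeffding's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:lln}
|x_{G,t}-\tanh\beta h_{G,t}|\le N^{-1/4}
\end{equation}
for all groups throughout any given window of $O(\log^2N)$ steps.

Fix a gain $b\ge4$ and let $\beta\ge1/2$. The map $x\mapsto\tanh\beta bx$ sends $[\frac12,1]$ into $[\frac34,1]$, with derivative at most $2/\cosh^21<0.9$ there. Let $\xi_\beta$ be its fixed point in this interval.

\subsection{Input signals}

We first generate arbitrary signals on a bounded number of channels.

\begin{lemma}\label{lem:driver}
Fix $b\ge4$, values $\frac12\le\beta_1<\dots<\beta_q$, integers $n,\tau$, and $\eta,\kappa>0$. Let $U^1,\dots,U^q$ be recordings on $n$ channels, and let $G_1,\dots,G_n$ be groups of a common size $n_*\in[\kappa N,N]$. Using at most $nn_*+o(N)$ further neurons, one can build an acyclic network ending in these groups, with norm at most $3b$, entries $O(\log^6N/N)$ and depth $(1+o(1))\log^2N$, that has the following property. At $\beta_j$ it can be coupled with $U^j$ so that, with probability at least $1-\eta-o(1)$,
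\[
x_{G_c,t}=\xi_{\beta_j}U^j_{c,t}+o(1)\qquad(1\le c\le n,\ 1\le t\le\tau).
\]
All asymptotic terms are uniform in the recordings.
\end{lemma}

\begin{proof}
\emph{A counter made from random signs.} Apply Lemma~\ref{lem:periodic}(b) to the indicators of all events on a window. This replaces each $U^j$ by a recording $(p^{j,a})_{a\in\mathbb Z_L}$, at a cost $\eta/2$ in total variation on windows, with $L$ depending only on $n,\tau,\eta$.

We obtain the phase by a marker construction, as in Rokhlin's lemma. Let $(\omega_t)$ be independent fair signs. Let $a_t$ be the time, modulo $L$, since a run of $r$ plus signs was last completed within the latest $w$ signs, and put $a_t=0$ if there is no such run. Then $a_{t+1}=a_t+1$ except with probability at most
\[
\theta=2^{-r}+(1-2^{-r})^{\lfloor(w-1)/r\rfloor}.
\]
Choose $r$ and then $w$ so that $(L+\tau)\theta\le\eta/2$. By stationarity, the law of a window of $(a_t)$ is its average over $L$ consecutive starting times. When all the increments involved equal one, these $L$ windows start once at each phase. Hence a window of $p^{j,a_t}$ is within $\eta$ of a window of $U^j$ in total variation. It remains to produce the signs and to compute $p^{j,a_t}$, which is a function of $j$ and the latest $w$ signs.

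\emph{Producing the signs.} Take groups $S_0,\dots,S_\ell$ of size $n_1=\lfloor N/\log^3N\rfloor$, where $\ell=\lceil\log^2N\rceil$. Give $S_0$ zero field and $S_i$ the field $bx_{S_{i-1}}$. The diagonals $(x_{S_i,t+i})_{i\le\ell}$ are independent, identically distributed and symmetric. We claim that, with probability $1-o(1)$, the last $w$ terms of a diagonal have one sign and modulus at least $\frac12$.

Fix $A$. From any value, the next term has modulus at least $A/\sqrt{n_1}$ with probability at least $c(A)>0$, by comparison with fair signs and the central limit theorem. So this level is reached within $\ell/2$ steps with probability $1-o(1)$. For $x>0$ put $\hat x=\min(x,\frac12)$; concavity gives $\tanh\beta bx\ge\frac32\hat x$. By Chebyshev's inequality, the term after $x$ is at least $\frac54\hat x$ except with probability $16/(n_1\hat x^2)$, and symmetrically for $x<0$. These failure probabilities sum to $O(A^{-2})+O(\ell/n_1)$ along the rest of the diagonal. Without failures, the modulus reaches $\frac12$ in $O(\log N)$ steps and stays at least that large, with no change of sign. Letting $A\to\infty$ proves the claim. The last $w$ groups thus hold $w$ consecutive independent fair signs, which shift by one place at each step.

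\emph{Computing the function.} Add a group $T$ of size $n_1$ with field $1$, so that $x_T=\tanh\beta+o(1)$. Choose $\beta_i'\in(\beta_i,\beta_{i+1})$ for $i<q$. At $\beta_j$, the last $w$ activities $x_{S_i}$ and the $q-1$ differences $x_T-\tanh\beta_i'$ are bounded away from zero with probability $1-o(1)$. Their sign vector $v^*\in\{\pm1\}^\nu$, where $\nu=w+q-1$, determines $j$ and the latest signs. So the desired output on channel $c$ is $f_c(v^*)$ for a function $f_c$ with values $\pm1$. We compute it in three layers, using \eqref{eq:lln} and a large constant $B$.
\begin{enumerate}
\item There are $\nu$ groups whose fields are $B$ times the quantities above. Their activities $y$ are within $1/(2\nu)$ of $v^*$ in each coordinate.
\item Each $v\in\{\pm1\}^\nu$ has a group with field $B(v\cdot y-\nu+1)$. Its activity $z_v$ is within $2^{-\nu}$ of $1$ if $v=v^*$, and within $2^{-\nu}$ of $-1$ otherwise.
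\item Each channel has a group with field $2\sum_vf_c(v)(1+z_v)$. This is within $2$ of $4f_c(v^*)$, so the activity has the right sign and modulus at least $\frac12$.
\end{enumerate}
The groups in the first two layers have sizes $\lfloor N/\log^4N\rfloor$ and $\lfloor N/\log^5N\rfloor$. Those in the third have size $\lceil2^{-R'}n_*\rceil$, where $R'=\lceil6\log_2\log N\rceil$. The layers contribute a bounded number of blocks, each of norm $o(1)$.

\emph{Amplification.} Connect each third-layer group to $G_c$ by a chain of weights $b$ through groups of sizes $\lceil2^{-i}n_*\rceil$, $i=R',\dots,0$. By contraction and \eqref{eq:lln}, the final activity is within $0.9^{R'}+10N^{-1/4}$ of $\xi_{\beta_j}f_c(v^*)$. The delay is the same on all channels, so stationarity absorbs it. The source chain has norm $b$, and the amplifying chains together have norm at most $\sqrt2\,b$. The remaining bounds follow from the group sizes. \qed
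\end{proof}

\subsection{Masked modules}

A \emph{module} is a rooted tree of depth $R$ in which each internal node $v$ has children $v0,v1,\dots,vd$. Signals travel from the leaves to the root. Every node consists of two groups $v^+,v^-$ of equal size, and its \emph{contrast} is $u_v=(x_{v^+}-x_{v^-})/2$. Internal nodes read only the contrasts of their children:
\begin{equation}\label{eq:module}
h_{v^\pm,t}=b\Bigl(\pm u_{v0,t-1}+\sum_{c=1}^du_{vc,t-1}\Bigr).
\end{equation}
Given the activities of the leaves, the \emph{ideal} activities are obtained by setting $x_G=\tanh\beta h_G$ in every internal group.

\begin{lemma}\label{lem:mask}
Let $\zeta$ be a stationary sequence of signs. There is a sign process $U$, indexed by the leaf groups and jointly stationary with $\zeta$, such that leaf activities $\xi_\beta U$ give every internal group an ideal activity with
\begin{equation}\label{eq:rho}
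\E[x_{G,t}\mid\zeta]=\rho_\beta\,\zeta_t,\qquad\rho_\beta=\frac{d\,\xi_\beta-\tanh(d\beta b\,\xi_\beta)}{d+3}.
\end{equation}
\end{lemma}

\begin{proof}
At each time we assign each node one of $d+3$ modes: \emph{show $c$} for $c=1,\dots,d$, \emph{cancel}, or \emph{carry $\sigma$} for $\sigma=\pm1$. The modes of the root are uniform and independent. The mode of $v$ at time $t$ determines which children carry at time $t-1$, according to the middle column of this table.
\[
\begin{array}{l|l|l}
\text{mode of $v$ at $t$}\ &\ \text{children carrying at $t-1$}\ &\ \text{resulting }x_{v^\pm,t}\\ \hline
\text{show }c&\ vc\text{ carries }\zeta_t&\ \xi_\beta\zeta_t\\
\text{cancel}&\ v1,\dots,vd\text{ carry }-\zeta_t\ &\ -\tanh(d\beta b\,\xi_\beta)\,\zeta_t\\
\text{carry }\sigma&\ v0\text{ carries }\sigma&\ \pm\sigma\xi_\beta
\end{array}
\]
Every other child receives an independent uniform choice among the $d+1$ modes that do not carry. For a leaf $v$, put $U_{v^\pm}=\pm\sigma$ if it carries $\sigma$, and $U_{v^\pm}=1$ otherwise.

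By induction from the leaves, a node has contrast $\sigma\xi_\beta$ when it carries $\sigma$, and contrast zero otherwise. Indeed, this property of the children and \eqref{eq:module} give the last column of the table, which gives the property for the parent.

By induction from the root, each mode is uniform given $\zeta$. Indeed, if the parent's mode is uniform, every child carries each of the two signs with probability exactly $1/(d+3)$, and its other modes are equally likely. Averaging the last column over the modes gives \eqref{eq:rho}. \qed
\end{proof}

\section{Results}

\subsection{Bounded couplings}

\subsubsection{Fitting noisy recordings}

We now assemble the modules into one network that fits several recordings at once.

\begin{theorem}\label{thm:fit}
Fix $0<\lambda<\frac12$, $\delta>0$ and $\frac12\le\beta_1<\dots<\beta_q$. For all sufficiently large $N$ and all $\lambda$-noisy recordings $X^1,\dots,X^q$ of $N$ neurons, there is a network on these neurons with
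\[
\|J\|\le\frac{60}{\lambda}\log\frac2\lambda,\qquad\max_{i,j}|J_{ij}|\le\frac{\log^7N}{N},
\]
which at each $\beta_j$ is within $\delta$ of $X^j$ in $\Err$. It has $\gamma=1$, and its graph is acyclic with depth at most $2\log^2N$.
\end{theorem}

\begin{proof}
Put $\rho=1-2\lambda$, $d=\lceil4/\lambda\rceil$ and $b=4\log(2/\lambda)$. For $\beta\ge\frac12$ we have $\xi_\beta\ge\tanh(b/4)\ge1-2e^{-b/2}\ge1-\lambda$. Hence
\[
\rho_\beta\ge\frac{d(1-\lambda)-1}{d+3}\ge1-\lambda-\frac4d\ge\rho.
\]
Fix a small $\eta>0$, and choose $R$ with $2^{-R}\le\eta$.

\emph{Layout.} Let $X^j$ be the flipped version of $Y^j$. Lemma~\ref{lem:periodic}(a) gives recordings $Z^j$ of a common period $L=L(\eta)$ with $\Err_0(Y^j,Z^j)\le\eta$. The flipped version of $Z^j$ is then within $\eta$ of $X^j$ in $\Err_0$. The \emph{type} of a neuron is the list of its $qL$ values in these periodic sequences. There are at most $2^{qL}$ types.

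Reserve $\lceil\eta N\rceil$ neurons. Divide the others into sets of size $n_0=\lfloor\eta2^{-qL}N\rfloor$, each of a single type, leaving at most $\eta N$ over. In each set build a module whose groups at depth $r$ have size
\[
g_r=\lfloor n_0(2d+2)^{-r}/4\rfloor.
\]
Depth $r$ uses $2^{-r-1}n_0-O(1)$ neurons. Thus all but $3\eta N+O(1)$ neurons lie in internal nodes, and at most $\eta N/2$ lie in leaves. The number of groups is bounded independently of $N$.

\emph{Signals.} Fix $j$. In each module, let $\zeta_t$ be the common value of $Z^j_{i,t}$ multiplied by an independent sign of mean $\rho/\rho_{\beta_j}$, and apply Lemma~\ref{lem:mask}. Use independent randomness in different modules. Given $Z^j$, the modules are then independent, and an internal group containing neuron $i$ has ideal mean activity $\rho Z^j_{i,t}$.

Together, the leaf signs form a recording $U^j$ on a bounded number of channels. Drive the leaves by Lemma~\ref{lem:driver} with $\tau=R+1$, using the reserved neurons. Unused neurons have zero fields and couplings.

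\emph{Error.} The internal activities at two consecutive times depend continuously on $R+1$ consecutive leaf states and on the errors in \eqref{eq:lln}. They are therefore within $o(1)$ of their ideal values with probability at least $1-\eta-o(1)$. Neurons in a group are exchangeable. So for internal neurons $i,k$ in different modules, and $t'\in\{t-1,t\}$, the moments $\E s_{i,t}$ and $\E s_{i,t}s_{k,t'}$ are within $2\eta+o(1)$ of
\[
\rho\,\E Z^j_{i,t}\qquad\text{and}\qquad\rho^2\,\E Z^j_{i,t}Z^j_{k,t'}.
\]
These are the moments of the flipped version of $Z^j$. The remaining neurons and pairs are a fraction $O(\eta)$ of the total. Hence $\Err^2=O(\eta)+o(1)$ with an absolute constant, which is below $\delta^2$ for small $\eta$.

\emph{Norm.} For an internal node at depth $r$, the field vector \eqref{eq:module} has squared length
\[
2g_rb^2\Bigl(u_{v0}^2+\Bigl(\sum_{c=1}^du_{vc}\Bigr)^2\Bigr)\le b^2d\,\frac{g_r}{g_{r+1}}\sum_{c=0}^d|s_{vc}|^2,
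\]
where $s_{vc}$ is an arbitrary real input vector on the child $vc$. Different nodes occupy disjoint rows of $J$ and read disjoint columns. So the modules together have norm at most $b\sqrt{d(2d+2)}+o(1)\le2bd$. Adding the input network gives $\|J\|\le2bd+3b\le3bd$, and $d\le5/\lambda$. The bounds on entries and depth follow from Lemma~\ref{lem:driver}. \qed
\end{proof}

\subsubsection{Lower bound}

Let $X^{\rm sync}$ be the recording in which all neurons copy a single sequence of independent fair signs. It has $m=0$, all $C_{ik}=1$, and $D=0$. We show that a network can produce synchrony only by paying for it with delayed correlations or with strong couplings. Define
\[
\psi(v)=\sqrt v\,\artanh\sqrt v=\sum_{n\ge1}\frac{v^n}{2n-1},
\]
which is increasing and convex on $[0,1)$.

\begin{lemma}\label{lem:psi}
If $h$ takes finitely many values and $y=\tanh h$, then $\Cov(h,y)\ge\psi(\Var y)$.
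\end{lemma}

\begin{proof}
The law of $y$ is a mixture of laws on at most two points, all with the mean of $y$. Both $\Cov(h,y)$ and $\Var y$ are linear under such mixtures. By convexity of $\psi$ it suffices to treat two points, at distance $2r$, with variance $v\le r^2$. The covariance is then $v$ times the average of $1/(1-x^2)$ between the points. This function is even and convex, so its average is at least that over $[-r,r]$, namely $\artanh(r)/r\ge\artanh(\sqrt v)/\sqrt v$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $N\ge2$ and $0<\delta\le1/100$. Every network within $\delta$ of $X^{\rm sync}$ in $\Err$, whatever its fields and update probability, has
\[
\|J\|\ge\frac{\log(1/\delta)}{40\,\delta}.
\]
\end{theorem}

\begin{proof}
Write $s=s_{t-1}$, $\mu=\mu_t$ and $y=\tanh h_t$, so that $D=\Cov(\mu,s)$. A bar denotes the average of all entries of a vector or matrix. The hypothesis gives $\bar C\ge1-\delta$, $|\bar D|\le\delta$ and $\|D\|_F\le N\delta$. We will use the inequality $\|\Cov(a,a')\|_*\le(\tr\Cov(a)\,\tr\Cov(a'))^{1/2}$ for random vectors, which follows from Cauchy--Schwarz.

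\emph{The matrix $D$ has small nuclear norm.} Let $\Pi$ project onto the constant vector, and let $\Pi'=I-\Pi$. The matrices $\Pi D$ and $\Pi'D\Pi$ have rank at most one, and $\tr(\Pi'C)=\tr C-N\bar C\le N\delta$. Hence
\begin{equation}\label{eq:nuclear}
\|D\|_*\le2\|D\|_F+\|\Pi'D\Pi'\|_*\le2N\delta+\tr(\Pi'C)\le3N\delta.
\end{equation}

\emph{The update probability is close to one.} Put $v_\mu=N^{-1}\sum_i\Var\mu_i$. Conditional independence gives $C_{ik}=\Cov(\mu_i,\mu_k)$ for $i\ne k$. Thus $\bar C\le N^{-1}+(1-N^{-1})v_\mu$, and $v_\mu\ge1-2\delta$. By \eqref{eq:model},
\[
1-\mu_i^2=\gamma(1-y_i^2)+\frac{1-\gamma}{\gamma}(s_i-\mu_i)^2.
\]
Averaging gives $2\delta\ge(1-\gamma)\,\E(\bar s-\bar\mu)^2$. Also $\Cov(\bar s-\bar\mu,\bar s)=\bar C-\bar D\ge1-2\delta$, so $\E(\bar s-\bar\mu)^2\ge(1-2\delta)^2\ge\frac23$. Therefore $1-\gamma\le3\delta$, and $|y_i-\mu_i|\le6\delta$ for every $i$.

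\emph{Conclusion.} Put $v_y=N^{-1}\sum_i\Var y_i$. The last bound gives $\sqrt{v_y}\ge\sqrt{v_\mu}-6\delta\ge1-8\delta$. Together with \eqref{eq:nuclear}, it also gives $\|\Cov(y,s)\|_*\le9N\delta$. By Lemma~\ref{lem:psi} and convexity,
\[
\psi(v_y)\le\frac1N\sum_i\Cov(h_i,y_i)=\frac1N\sum_{i,j}J_{ij}\Cov(y_i,s_j)\le9\delta\,\|J\|.
\]
Finally, $\psi(v_y)\ge\frac{1-8\delta}{2}\log\frac{1-4\delta}{4\delta}\ge0.23\log(1/\delta)$. \qed
\end{proof}

The two theorems match up to constant factors. Let
\[
\Err^*(N,K)=\sup_X\ \inf_{H,\,\gamma,\,\|J\|\le K}\Err\bigl(X,(H,J,\gamma)\bigr)
\]
be the error of the best fit to the worst recording.

\begin{corollary}\label{cor:rate}
\begin{enumerate}
\item[(a)] For $K\ge1000$,
\[
\frac{\log K}{100\,K}\le\liminf_{N\to\infty}\Err^*(N,K)\le\limsup_{N\to\infty}\Err^*(N,K)\le\frac{360\log K}{K}.
\]
\item[(b)] Let $K^*(\lambda)$ be the infimum of the norm bounds under which the worst-case error over $\lambda$-noisy recordings tends to zero as $N\to\infty$. For $\lambda\le1/700$,
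\[
\frac{1}{280\,\lambda}\log\frac1{7\lambda}\le K^*(\lambda)\le\frac{60}{\lambda}\log\frac2\lambda.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) With $\delta=\log K/(100K)$ we have $\log(1/\delta)\ge\frac12\log K$, so Theorem~\ref{thm:lower} would require $\|J\|\ge\frac54K$. For the upper bound take $\lambda=60\log K/K$. Every recording is within $6\lambda$ of its flipped version, which Theorem~\ref{thm:fit} fits with norm at most $K$.

(b) The upper bound is Theorem~\ref{thm:fit}. A network within $\lambda$ of the flipped version of $X^{\rm sync}$ is within $7\lambda$ of $X^{\rm sync}$, so Theorem~\ref{thm:lower} applies. \qed
\end{proof}

\subsubsection{Phase transition reconstruction}

The reconstruction in \cite{aguilera,poc} plots the average off-diagonal entries of $C$ and $D$ against the fictitious inverse temperature. These curves can be prescribed on a grid without affecting the quality of the fit.

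\begin{corollary}\label{cor:temp}
Fix $0<\lambda<\frac12$, $\delta>0$, finitely many distinct values $\beta_j\ge\frac12$ other than $1$, and numbers with $|d_j|\le c_j\le(1-2\lambda)^2$. For large $N$, every $\lambda$-noisy recording is within $\delta$ of a network as in Theorem~\ref{thm:fit} whose average off-diagonal $C$ and $D$ at each $\beta_j$ are within $2\delta$ of $c_j$ and $d_j$.
\end{corollary}

\begin{proof}
Assign the given recording to $\beta=1$. At $\beta_j$, let all neurons copy a symmetric two-state Markov chain with lag-one correlation $d_j/c_j$ (arbitrary if $c_j=0$), and flip each entry with probability $(1-\sqrt{c_j})/2\ge\lambda$. This recording is $\lambda$-noisy and has the stated correlations. Apply Theorem~\ref{thm:fit}. \qed
\end{proof}

In particular, if the average correlation of the data stays strictly between $0$ and $(1-2\lambda)^2$, equally good fits can place the peak of that average at any point of the grid, including $\beta=1$. Being acyclic, each of these networks forgets its initial state exactly after $O(\log^2N)$ steps, at every temperature.

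\subsection{Unrestricted couplings}

We now allow all $H$, $J$ and $\gamma$, and ask for uniform accuracy in higher-order statistics. Fix a window of $\tau\ge2$ steps, and let $S$ range over sets of at most $k$ sites $(i,t)$ in it. The \emph{correlation error} of a fit is the largest error in $\E\prod_{(i,t)\in S}s_{i,t}$. The \emph{word error} is the largest total variation distance between the two laws of $(s_{i,t})_{(i,t)\in S}$. Let $\mathrm{Cor}(N,k)$ and $\mathrm{Word}(N,k)$ denote these errors after taking the infimum over networks and then the supremum over recordings.

\subsubsection{Correlations}

\begin{theorem}\label{thm:cor}
There is a constant $A_\tau$ such that, for $2\le k\le N$,
\[
\frac{k}{23N}\le\mathrm{Cor}(N,k)\le A_\tau\Bigl(\frac kN\log\frac{eN}{k}\Bigr)^{1/3}.
\]
Hence $\mathrm{Cor}(N,k)\to0$ if and only if $k=o(N)$.
\end{theorem}

\begin{proof}
There are at most $(eN\tau/k)^k$ products to match. The upper bound follows from Lemma~\ref{lem:periodic}(b) with $L=N$ and Lemma~\ref{lem:cycle}.

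For the lower bound, suppose a network has correlation error $\delta$ for $X^{\rm sync}$. Let $\theta$ be the probability that its neurons do not all agree. Choose $\lfloor k/2\rfloor$ of the pairs $(i,i+1)$ uniformly, keep each with probability $\frac12$, and multiply $s_is_{i+1}$ over the kept pairs. This is a product of order at most $k$, and it equals $1$ on $X^{\rm sync}$. In a state with a disagreement, a discordant pair is chosen with probability at least $\lfloor k/2\rfloor/N$, and then the product has mean zero. Thus $\delta\ge\theta k/(3N)$.

Choose a sign $\sigma$ such that the constant state $\sigma\mathbf1$ has probability $\pi\ge(1-\theta)/2$. Let $\mu_1,\mu_2$ be the means of the first two neurons after this state. The expectation of $s_{1,t}(1+\sigma s_{1,t-1})/2$ vanishes for $X^{\rm sync}$, so $\pi|\mu_1|\le\delta+\theta$. By conditional independence,
\[
\theta\ge P(s_{1,t}\ne s_{2,t})\ge\pi\,\frac{1-\mu_1\mu_2}{2}\ge\frac{1-\theta}{4}-\frac{\delta+\theta}{2}.
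\]
Hence $1\le7\theta+2\delta\le23N\delta/k$. \qed
\end{proof}

\subsubsection{Words}

For words the obstruction is storage capacity. We adapt Cover's counting argument \cite{cover} to a stochastic network that may spend most of its time far from the stored patterns.

\begin{theorem}\label{thm:word}
There is a constant $A_\tau$ such that, for every fixed $\alpha>0$ and as $N\to\infty$,
\[
\mathrm{Word}(N,k)\le A_\tau\alpha^{1/3}+o(1)\quad\text{if }2^k\le\alpha N,
\]
\[
\mathrm{Word}(N,k)\ge1-55\,\alpha^{-1/2}\quad\text{if }2^k\ge\alpha N.
\]
\end{theorem}

\begin{proof}
For the upper bound, apply Lemmas~\ref{lem:periodic}(b) and~\ref{lem:cycle} to the indicators of all events on $k$ sites. There are at most $(N\tau)^k2^{2^k}$ of them.

For the lower bound, fix $\eta\in(0,1)$ and put
\[
L=2\lceil64N/\eta\rceil,\qquad k=\lceil\log_2(4eL/\eta)\rceil.
\]
For large $N$ we have $2^k\le3000N/\eta^2$. The word error is nondecreasing in $k$, so it suffices to prove $\mathrm{Word}(N,k)\ge1-\eta$ for this $k$ and then take $\eta=\sqrt{3000/\alpha}$. Let $(p^a)_{a\in\mathbb Z_L}$ be independent uniform patterns. Distances below are Hamming distances.

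\emph{Two properties of the patterns.} With probability $1-o(1)$, both of the following hold.
\begin{enumerate}
\item[(i)] Every state $s$ has $s\cdot p^a>N/k$ for fewer than $4k^2$ indices $a$.
\item[(ii)] There is no map $F$ with affine threshold coordinates such that, for $32N$ indices $a$, some state $s^a$ within $N/100$ of $p^a$ has $F(s^a)$ within $3N/100$ of $p^{a+1}$.
\end{enumerate}
By Hoeffding's inequality and a union bound, (i) fails with probability at most $2^NL^{4k^2}e^{-2N}=o(1)$.

If (ii) fails, it does so with $16N$ indices of the same parity, and there are at most $2^L$ choices of these. Condition on their patterns; the successors $p^{a+1}$ remain independent and uniform. Writing $\mathrm{Ent}$ for binary entropy in bits, there are at most $2^{16N^2\mathrm{Ent}(0.01)}$ choices of the states $s^a$. Affine threshold functions have VC dimension at most $N+1$. By Sauer's lemma, each coordinate of $F$ has at most $(16e)^{N+1}\le2^{6(N+1)}$ restrictions to these states. For each choice, all successors are close enough with probability at most $2^{-16N^2(1-\mathrm{Ent}(0.03))}$. Since $\mathrm{Ent}(0.01)+\mathrm{Ent}(0.03)<\frac12$, the total is at most $2^{L+6N(N+1)-8N^2}=o(1)$.

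\emph{Matching words forces visits to the patterns.} Fix patterns satisfying (i) and (ii), and suppose a network has word error at most $1-\eta$ for this periodic recording. Let $Q$ be the law of $z=(s_{t-1},s_t)$, and put $z^a=(p^a,p^{a+1})$. For every set $S$ of $k$ of these $2N$ sites, the two laws overlap in mass at least $\eta$. Hence
\[
\sum_a\min\{Q(z_S=z^a_S),\,1/L\}\ge\eta.
\]
Let $f_a(z)$ be the fraction of sites at which $z$ and $z^a$ agree. They agree on a uniform $S$ with probability at most $f_a(z)^k$. Averaging over $S$ and using concavity gives $\sum_a\min\{\E_Qf_a^k,1/L\}\ge\eta$.

Let $B_a$ be the ball of radius $N/100$ around $z^a$. By (i), each $z$ has $f_a(z)>\frac12(1+1/k)$ for at most $8k^2$ indices. Therefore, for large $N$,
\[
\sum_{a:\,z\notin B_a}f_a(z)^k\le eL2^{-k}+8k^2(199/200)^k\le\eta/2.
\]
It follows that $\sum_a\min\{Q(B_a),1/L\}\ge\eta/2$. So at least $\eta L/4\ge32N$ indices have $Q(B_a)\ge\eta/(4L)$.

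\emph{These visits exceed the capacity.} For each such index there is a state $s^a$, within $N/100$ of $p^a$, whose successor is within $N/100$ of $p^{a+1}$ with probability at least $\eta/(4L)$. By Hoeffding's inequality, the expected distance of the successor from $p^{a+1}$ is at most $3N/200$ for large $N$. Let $F_i(s)$ be the sign of $\mu_i$ in \eqref{eq:model}, with ties sent to $+1$. Each coordinate at which $F(s^a)$ differs from $p^{a+1}$ contributes at least $\frac12$ to this expectation. Thus $F(s^a)$ is within $3N/100$ of $p^{a+1}$.

If $\gamma\le\frac12$, then $F_i(s)=s_i$. Otherwise $F_i(s)$ is the sign of $h_i+s_i\artanh\frac{1-\gamma}{\gamma}$. In both cases it is an affine threshold function, which contradicts (ii). \qed
\end{proof}

\section{Discussion}

We have located the limits of the kind of fit reported in \cite{poc}. For large populations with a fixed amount of private noise, the three mean squared errors can be driven to zero with couplings of bounded norm, for any stationary data. For general data they can be reduced to order $(\log K/K)^2$. In the worst case no inference method does better, even with a tuned update probability. With unrestricted couplings, the model can imitate every recording in all correlations of order $o(N)$, and in all words with $2^k=o(N)$.

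In large networks, therefore, a small error is weak evidence about the circuit, and it does not by itself support extrapolation in temperature. Corollary~\ref{cor:temp} shows that a feedforward network can combine an arbitrarily good fit with prescribed correlation curves on a grid. Any support for criticality must then come from further assumptions on the network or on the learning rule.

Our results have a restricted scope. The sizes needed in Theorem~\ref{thm:fit} are very large, and we draw no numerical conclusion for 166 neurons. The error $\Err$ is absolute and averaged, so it ignores a vanishing fraction of the pairs. The networks are explicit constructions, and we do not claim that Boltzmann learning or a mean-field method would find them. We have not bounded the error of the conditional Gaussian approximation on a given network. The optimal constants in Corollary~\ref{cor:rate} remain open, as does the exact rate for correlations of fixed order, which Theorem~\ref{thm:cor} places between $N^{-1}$ and $(\log N/N)^{1/3}$.

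\end{document}
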